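# When Do Population Variables Stop Adding Parents? A Classification of Sparse First-Order Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistent relational structure learner converges to a first-order Bayesian network that represents the data generating distribution. Unlike in the i.i.d. setting, the nodes of this network are not fixed, because every new population variable creates new terms. We ask for which distributions the parent sets stay bounded as population variables are added. For schemas with unary and binary functors, our main theorem gives a complete answer: the distribution must be a finite blockmodel in which a bounded sample determines the blocks with certainty, up to a unique symmetry. For every other distribution, an exact model with $k$ variables per population has $2^{\Omega(\sqrt k)}$ parameters. In a user-movie schema, the only hidden feature compatible with bounded parent sets is a uniformly random element of a finite group. For schemas of any arity without self-relationships, we prove a sharp gap between bounded and linearly growing parent sets, and show that three variables per population decide which case holds.

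## 1 Introduction

A first-order Bayesian network (BN) models the frequencies in a relational database. Its nodes are terms such as $Rating(User,Movie)$, where each population variable stands for a random individual. Schulte and Gholami [2017] study how to learn such networks consistently, and their central difficulty is an edge that *adds a population variable*. Their analysis compares structures on a given set of terms.

The supply of population variables, however, is unlimited. To predict $Rating(User_1,Movie_1)$, a learner may consult the three other ratings among two users and two movies, then the eight other ratings among three, and so on. A locally consistent criterion accepts every informative edge. This paper determines when the process stops.

One might expect it to stop whenever there are finitely many kinds of individuals, or else only when nothing is hidden. Both guesses are wrong. Let a society consist of two hidden camps, with friendship exactly within camps. If the camps have equal size, a bounded number of parents suffices for any number of variables. If the split is 51:49, no bound suffices.

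**Contributions.** Our results allow arbitrary graphs and parameters, chosen anew for each set of variables. They assume neither faithfulness nor positivity.

1. A classification of the distributions with bounded parent sets for all schemas of arity at most two, self-relationships included, with a polynomial lower bound on the parent sets of all others.
2. A sharp dichotomy between bounded and linear parent sets for all arities, in the absence of self-relationships.
3. A stopping rule in both settings. A finite list of edge gains, depending only on the schema, decides the behaviour for all larger numbers of variables.

**Paper Organization.** After related work and notation, we introduce a sparse graph and a class of blockmodels that it represents. We then state the theorems and apply them to examples. The main proofs are in the appendices.

## 2 Related Work

**Relational Consistency.** Schulte and Gholami [2017] adapt local consistency [Chickering and Meek, 2002] to relational gain functions. We use their definitions, but not their consistency theorem or any particular gain function.

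**Exchangeability and Graphical Models.** The closest work we know is by Lauritzen *et al.* [2018], who classify the Markov structures of exchangeable random graphs. Sadeghi [2020] shows that if such a distribution is faithful to a chain mixed graph, that graph is equivalent to one of six. A graph that encodes exactly the independences of a distribution inherits its symmetry. A graph that merely represents the distribution can break the symmetry, and our sparse examples depend on this. In the model with two equal camps, for instance, any two friendships are independent although the three on a triangle are not, so no graph is faithful.

**Projectivity.** Another line of work asks whether a model family has consistent marginals across domain sizes [Shalizi and Rinaldo, 2013; Jaeger and Schulte, 2020]. Malhotra and Serafini [2022] relate projective two-variable Markov logic networks to blockmodels. We start from consistent marginals and ask whether any sparse BNs represent them.

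**Techniques.** We use the representation theorems of de Finetti and Aldous–Hoover [Aldous, 1981; Kallenberg, 2005], the four-cycle argument from quasirandomness [Chung *et al.*, 1989], and polynomial symmetrization [Minsky and Papert, 1969]. Theorem 3 can be read as a probabilistic relative of the quadrangle criterion for group tables [Dénes and Keedwell, 1974].

## 3 Background and Notation

**Terms.** A schema has finitely many populations and functors. Each functor has a finite domain with at least two values. Unary functors are **attributes**. A functor with two arguments from the same population is a **self-relationship**.

Each population has an infinite list of population variables, or *variables* for short. A **term** applies a functor to distinct variables. (An expression like $Friend(A,A)$ can be treated as a separate attribute.) For a finite set $V$ of variables, $X_V$ is the tuple of all terms over $V$, and its values are **configurations**. The set $V_k$ contains the first $k$ variables of every population.

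**The Generating Distribution.** The database frequency of $X_V$ is its distribution when every variable is replaced by an independent, uniformly chosen individual. As in [Schulte and Gholami, 2017], the generating distribution $p$ is a limit of such frequencies, here for every $V$. We use only two properties of such limits:

- $p$ is *exchangeable*: it is invariant under permuting variables within populations.
- $p$ is *dissociated*: $X_V$ and $X_{V'}$ are independent for disjoint $V,V'$.

**I-maps.** A directed acyclic graph on $X_V$ is an **I-map** if $p(x_V)$ is the product of the conditional probabilities of the nodes given their parents. Equivalently, in a topological order each node is independent of its predecessors given its parents. A third equivalent condition is the entropy identity $H(X_V)=\sum_X H(X\mid \mathrm{Pa}(X))$.

**Definition 1** *Let $d(V)$ be the least possible maximum in-degree of an I-map on $X_V$. The distribution $p$ **saturates** if, for some $m$, $d(V)$ is bounded over all $V\supseteq V_m$.*

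If $p$ saturates, the number of parameters can be kept linear in the number of nodes. In general, every I-map has a conditional probability table with at least $2^{d(V)}$ parameters.

**Latent Representation.** Suppose all functors have arity at most two. The **dyad** $D_{AB}$ is the tuple, possibly empty, of binary terms on the variables $A,B$. The Aldous–Hoover theorem for dissociated arrays [Kallenberg, 2005, Chapter 7] states that $p$ can be generated as follows.

1. Each variable $A$ independently draws a latent value $U_A$ from a distribution $\mu$ belonging to its population.
2. The attributes of $A$ are a function $\varphi(U_A)$.
3. Given all latent values, the dyads are independent, and $D_{AB}$ has distribution $W(U_A,U_B)$. Exchanging the arguments of $W$ reverses the dyad.

The version for several populations follows from the usual one by giving each index an independent random population label. A **blockmodel** is a representation with finitely many latent values, called **blocks**, all of positive probability.

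## 4 Anchored Graphs and Rigid Blockmodels

Fix $V\supseteq V_m$. Call the variables in $V_m$ **anchors** and the others **free**. Order the terms by their number of free variables, breaking ties arbitrarily. The **anchored graph** $G(m,V)$ has an edge $X'\to X$ whenever $X'$ precedes $X$ and every free variable of $X'$ occurs in $X$. Its in-degree is bounded in terms of $m$ and the schema.

Let $Y_S$ be the tuple of terms whose set of free variables is exactly $S$, and let $Y_{<S}$ collect the $Y_{S'}$ with $S'\subsetneq S$. Then $G(m,V)$ is an I-map if and only if

$$p(x_V)=\prod_S p(y_S\mid y_{<S}).\tag{1}$$

In a blockmodel, an **explanation** of a configuration is an assignment of blocks to variables under which the configuration has positive probability. An **automorphism** permutes the blocks of each population and preserves $\mu$, $\varphi$ and $W$. Automorphisms map explanations of a configuration to explanations of the same configuration.

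**Definition 2** *A blockmodel is **rigid** if there are a group $\Gamma$ of automorphisms and an $m\ge1$ such that, for every $V\supseteq V_m$, any two explanations of the same configuration of $X_V$ differ by exactly one element of $\Gamma$.*

**Observation 4.1** *For a rigid blockmodel, $G(m,V)$ is an I-map for every $V\supseteq V_m$.*

**Proof.** Fix a possible value $y$ of $Y_\emptyset$ and an explanation $\sigma$ of it. All explanations of $y$ are images of $\sigma$ under automorphisms. Hence, given $Y_\emptyset=y$, conditioning further on the anchors having blocks $\sigma$ does not change the distribution of the terms.

Under this conditioning the pairs $(U_A,Y_{\{A\}})$ are independent. Two explanations on $V_m\cup\{A\}$ that extend $\sigma$ differ by an element of $\Gamma$ that fixes $\sigma$, which must be the identity. So $Y_{\{A\}}$ determines $U_A$. Given all these pairs, the remaining dyads are independent with distributions $W(U_A,U_B)$. This gives (1). ∎

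## 5 Theoretical Saturation Analysis

Without self-relationships, one anchor per population is enough whenever any sparse structure is.

**Theorem 1** *For a schema of any arity without self-relationships, the following are equivalent.*

- *(a) $p$ saturates.*
- *(b) $G(1,V_3)$ is an I-map.*
- *(c) $G(1,V)$ is an I-map for every $V\supseteq V_1$.*

*If they fail, some population $t$ has the following property. For any sufficiently large fixed number of variables in the other populations, and $k$ variables in $t$, we have $d(V)=\Omega(k)$.*

Section 6 shows that the linear rate and the number three are both optimal.

Our main theorem is a converse to Observation 4.1. Let $N$ be the number of configurations of $X_{V_2}$, and put $m_0=N^2+1$. This number depends only on the schema.

**Theorem 2** *For a schema of arity at most two, with self-relationships allowed, the following are equivalent.*

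- *(a) $p$ saturates.*
- *(b) $\liminf_{k\to\infty} d(V_k)/\sqrt k=0$.*
- *(c) $p$ is generated by a rigid blockmodel.*
- *(d) $G(m_0,V_{m_0+4})$ is an I-map.*

*In that case a rigid blockmodel arises from any latent representation of $p$ by discarding a null set and merging latent values.*

The intuition is as follows. In a sparse I-map, some dyad has a Markov blanket that omits a few variables. This forces the dyad's latent distribution to be a function of finitely many observations, which leaves finitely many blocks. The probability of a configuration is then a sum over its explanations, while sparsity makes its logarithm a polynomial of low degree. The two forms are compatible only if the explanations are symmetric copies of one another.

For two linked populations, rigidity has an explicit form. In a **group model** over a finite group $\Gamma$, each user draws a class $i$ from a finite set and an independent *uniform* element $g\in\Gamma$. Each movie likewise draws $j$ and $h$. We require that:

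- attributes depend only on the class;
- the distribution of a user-movie dyad depends only on $(i,j,g^{-1}h)$;
- the dyad and the two attribute tuples together determine $(i,j,g^{-1}h)$.

**Theorem 3** *Suppose there are two populations, and every functor is an attribute or a binary functor linking the two. Then $p$ saturates if and only if it is generated by a group model.*

**A Stopping Rule.** A gain function is *locally consistent* if, in the large-sample limit, its gain for an edge $X'\to X$ is negative when $X$ is independent of $X'$ given its current parents, and positive otherwise. Start from the graph in Theorem 1(b) or 2(d). For each node, add the missing edges from its predecessors one at a time. By the chain rule for conditional independence, the starting graph is an I-map exactly when all these edges are redundant.

Thus any locally consistent gain function decides saturation in the limit from this fixed list of gains. If all are negative, the anchored graph is correct for every larger set of variables. If one is positive, no choice of structures keeps the parent sets bounded.

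## 6 Examples

**Noisy Relationships.** Suppose that, for each pair of populations, all distributions $W(u,v)$ have the same support. Moving one variable to another block with the same attributes then preserves explanations. So rigidity allows only one block per attribute tuple. Hence $p$ saturates if and only if $W$ depends only on the observed attributes.

**User Generosity.** Let each user like each movie independently, with a personal probability drawn uniformly from $[0,1]$. By the previous example, $p$ does not saturate. Different users are independent, so $d(V)\le k-1$ with $k$ movie variables. The linear rate in Theorem 1 is therefore optimal. Also, $G(1,V_2)$ lacks only the edge between $Likes(User_2,Movie_1)$ and $Likes(User_1,Movie_2)$, and it is an I-map. So three cannot be replaced by two.

**One Boolean Relationship.** With $Likes(User,Movie)$ as the only functor, the triple $(i,j,g^{-1}h)$ can take at most two values. By Theorem 3, exactly four kinds of distribution saturate:

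1. independent flips of one coin;
2. a value that depends only on the user;
3. a value that depends only on the movie;
4. the parity of a fair user bit and a fair movie bit.

**Undirected Friendship.** Consider one symmetric Boolean relationship in a rigid blockmodel, and place all anchors in any one block $o$. Since $Y_{\{A\}}$ determines $U_A$, the distributions $W(u,o)$ have disjoint supports for distinct $u$. So there are at most two blocks.

With two blocks, $W$ is deterministic and $W(1,1)=W(2,2)\ne W(1,2)$. The two constant assignments then explain the same configuration, so swapping the blocks must preserve $\mu$. Conversely, these models are rigid. The saturating distributions are therefore exactly the Erdős–Rényi graphs, two cliques of equal mass, and the complete bipartite graph with parts of equal mass.

**Several Anchors.** Let the $U_A\in\mathbb Z_3$ be non-uniform with full support, and let $R(A,B)=U_A+U_B$. A triangle determines its latent values, so this model is rigid with $m=3$. For a single anchor $C$, however, the terms $R(A,C)$ and $R(A',C)$ are dependent. So Theorem 1 does not extend to self-relationships as stated.

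## 7 Conclusion and Future Work

For unary and binary functors, population variables stop adding parents exactly when the hidden structure is finite and can be read from a bounded sample up to a unique symmetry. In all other cases, exact tabular models grow faster than any polynomial.

Two questions remain open. We do not know whether $\sqrt k$ in Theorem 2 can be replaced by $k$. Our theorems also do not cover schemas that combine self-relationships with functors of arity three or more.

## A Proof of Theorem 1

The anchors are $V_1$. Fix a population $t$ with anchor $A_0$, and a finite set $E$ of variables of the other populations that includes their anchors. For $A$ in population $t$, the **slice** $Z_A$ over $E$ is the tuple of terms over $E\cup\{A\}$ that contain $A$. Since there are no self-relationships, adding variables of population $t$ to $E$ adds exactly their slices.

Let $\theta_E$ be the limiting empirical distribution of the slices. We use de Finetti's theorem in the following form. If a function $\Theta$ of the terms is invariant under finite permutations of a cofinite set of variables of population $t$, then the slices of those variables are i.i.d. with distribution $\theta_E$ given $(\Theta,\theta_E)$. Identities between random variables are meant almost surely.

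**Lemma A.1** *Let $C$ be a free variable in $V\supseteq V_1$. Suppose $\Theta$ is a function of $X_V$ and is invariant under the finite permutations that fix each variable of $V\setminus\{C\}$. Then $\Theta$ is a function of $X_{V\setminus\{C\}}$.*

**Proof.** Let $t$ be the population of $C$, and let $E$ consist of the variables of $V$ outside $t$. Write $\Theta=F(X_{V\setminus\{C\}},Z_C)$. Given $(\Theta,X_{V\setminus\{C\}},\theta_E)$, the slice $Z_C$ has distribution $\theta_E$. So $\Theta=F(X_{V\setminus\{C\}},z)$ for every $z$ with $\theta_E(z)>0$. Since $\theta_E(Z_{A_0})>0$, we may take $z=Z_{A_0}$. ∎

Let $I(t,E)$ be the statement that the slices over $E$ of the free variables of $t$ are i.i.d. given $X_{E\cup\{A_0\}}$.

**Lemma A.2** *Let $E'\supseteq E$ be a finite set of variables outside $t$, with $L$ terms in each slice over $E'$. Let $V$ consist of $E'$ and the first $k$ variables of $t$. If $k>L!\,(d(V)+1)$, then $I(t,E)$ holds.*

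**Proof.** Take an I-map of in-degree $d=d(V)$ and a topological order. By pigeonhole, some $d+2$ slices over $E'$ list their $L$ positions in the same relative order. Number the positions in that order.

Fix a position $j$. Among the $d+2$ slices, let $Z_A$ be the one whose $j$-th term $X$ comes last. Another of them, $Z_{A'}$, contains no parent of $X$. Let $Q$ be the parents of $X$ outside $Z_A$. The conditional probability of $X=x$ given its predecessors has the form $c(x\mid y,q)$, where $y$ is the value of the first $j-1$ terms of $Z_A$ and $q$ is the value of $Q$.

Fix $x,y,q$, and define a function on slices by
$$h(z)=\mathbf 1[z_{<j}=y]\,\big(\mathbf 1[z_j=x]-c(x\mid y,q)\big).$$
The first $j$ terms of $Z_{A'}$ precede $X$, and $Q$ meets neither slice. Therefore
$$0=\mathbb E\big[\mathbf 1[Q=q]\,h(Z_A)h(Z_{A'})\big]=\mathbb E\Big[\mathbf 1[Q=q]\Big(\sum_z\theta_{E'}(z)h(z)\Big)^2\Big].$$
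So the marginals of $\theta_{E'}$ satisfy $\theta_{E'}(y,x)=c(x\mid y,Q)\,\theta_{E'}(y)$. By induction on $j$, $\theta_{E'}$ is a function of $X_V$, and so is its marginal $\theta_E$.

Now $\theta_E$ is invariant under all finite permutations that fix each variable of $E$. Lemma A.1 therefore removes the variables outside $E\cup\{A_0\}$ one at a time. Hence $\theta_E$ is a function of $X_{E\cup\{A_0\}}$, which gives $I(t,E)$. ∎

If some $I(t,E)$ fails, Lemma A.2 gives $d(V)\ge k/L!-1$ for every $E'\supseteq E$. This is the stated lower bound, and it rules out (a). Clearly (c) implies (a) and (b). Two implications remain.

**If every $I(t,E)$ holds, then (c) holds.** Let $V$ have $\ell_t$ free variables in population $t$. The entropy of $X_V$ is affine in each $\ell_t$, so
$$H(X_V)=\sum_J h_J\prod_{t\in J}\ell_t,$$
where $J$ ranges over sets of populations. Put $e_J=H(Y_S\mid Y_{<S})$, where $S$ has one free variable from each population in $J$. We show that $h_J=e_J$. This is clear for $J=\emptyset$.

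Otherwise set $\ell_t=k$ for $t\in J$ and $\ell_t=0$ elsewhere. Consider the entropy of $Y_S$ given all other terms of $X_V$. For $t\in J$, the tuple $Y_S$ lies within one slice. By the conditional independence of slices, deleting the other free variables of $t$ leaves this entropy unchanged. Doing so for each $t\in J$ in turn shows that it equals $e_J$.

There are $k^{|J|}$ such sets $S$, and $O(k^{|J|-1})$ terms with fewer than $|J|$ free variables. The chain rule gives $H(X_V)=k^{|J|}e_J+O(k^{|J|-1})$, so $h_J=e_J$. Thus $H(X_V)=\sum_S H(Y_S\mid Y_{<S})$ for every $V\supseteq V_1$, which is equivalent to (1).

**(b) implies (c).** Let $\tilde p$ be the right side of (1), with undefined conditional distributions filled in identically for all $S$ with the same populations. Deleting a free variable removes a set of nodes closed under descendants, so the distributions $\tilde p$ are consistent across $V$. Under $\tilde p$, the free slices of any population are i.i.d. given the remaining terms.

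Suppose $p=\tilde p$ on a set with $\ell_t=2$, and let $E$ be its variables outside $t$. The two free slices are conditionally independent, so $\mathrm{Var}(\theta_E(z)\mid X_{E\cup\{A_0\}})=0$ for every $z$. Hence $I(t,E)$ holds, and $p=\tilde p$ for every value of $\ell_t$ with the other counts unchanged. Starting from $(2,\dots,2)$, apply this to each population in turn. ∎

## B Proof of Theorem 2

Observation 4.1 shows that (c) implies (a), and (a) clearly implies (b). We prove that (b) implies (c) with $m=m_0$, which also gives (d). We then prove that (d) implies (a). Two lemmas are needed.

**Lemma B.1** *Let $A,B\in S$, and let $Z$ be $X_S$ without $D_{AB}$. Let $A',B'\notin S$ be distinct variables from the populations of $A,B$ respectively. Suppose that, given $Z$, the dyad $D_{AB}$ is independent of the other terms over $S\cup\{A',B'\}$. Then $W(U_A,U_B)$ is almost surely a function of $Z$.*

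**Proof.** Fix a possible value $z$ and a dyad value $\delta$. Put $c=p(D_{AB}=\delta\mid Z=z)$ and
$$h_{AB}=\mathbf 1[Z=z]\,(\mathbf 1[D_{AB}=\delta]-c).$$
Define $h_{A'B},h_{AB'},h_{A'B'}$ by substituting variables. None of these three involves $D_{AB}$, so the product of all four has expectation zero.

Let $\xi$ comprise the latent values and terms of $S\setminus\{A,B\}$. Let $\alpha$ comprise $U_A$ and the dyads between $A$ and $S\setminus\{A,B\}$. Define $\alpha',\beta,\beta'$ likewise for $A',B,B'$. These four are independent given $\xi$. Put
$$F_\xi(\alpha,\beta)=\mathbf 1[Z=z]\,\big(W(U_A,U_B)(\delta)-c\big).$$
Integrating out the four dyads gives
$$0=\mathbb E_\xi\,\mathbb E_{\alpha,\alpha'}\big(\mathbb E_\beta\, F_\xi(\alpha,\beta)F_\xi(\alpha',\beta)\big)^2.$$
For almost every $\xi$, the integral operator $F_\xi F_\xi^*$ therefore vanishes, and hence so does $F_\xi$. Thus $W(U_A,U_B)(\delta)=c$ almost surely on $Z=z$. ∎

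**Lemma B.2** *Let $\Lambda$ be a finite set of at least two nonnegative reals. For all large $n$ and all positive weights $c_\lambda$, the function*
$$f(j)=\log\sum_{\lambda\in\Lambda}c_\lambda\lambda^j\qquad(0^0=1)$$
*does not agree on $\{0,\dots,n\}$ with a polynomial of degree at most $\sqrt n$.*

**Proof.** Suppose it does. If $\Lambda=\{0,\lambda\}$, then $f$ is affine on $\{1,\dots,n\}$, so the polynomial is affine. This contradicts the value at $0$. Otherwise restrict to $j\ge1$ and discard $0$ from $\Lambda$. All constants below depend only on $\Lambda$.

Under the distribution with weights proportional to $c_\lambda\lambda^j$,
$$g(j):=f(j+2)-2f(j+1)+f(j)=\log\Big(1+\frac{\mathrm{Var}\,\lambda}{(\mathbb E\lambda)^2}\Big).$$
So $g(j)$ is positive, and within constant factors of the ratio of the second largest weight to the largest.

Any two weights cross at most once. Hence their ranking is constant on an integer interval of length at least $\varepsilon n$ inside $[1,n-2]$, for a constant $\varepsilon>0$. On this interval $g(j)$ is within constant factors of $a\rho^j$, for some $a>0$ and some ratio $\rho$ of distinct elements of $\Lambda$. Reflecting the interval if necessary, assume $\rho>1$.

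Let $j_1$ be the right endpoint, $\kappa=\lfloor\sqrt n\rfloor+1$, and $s=\lfloor\varepsilon n/\kappa\rfloor$. The $\kappa$-th difference of $g$ with step $s$ vanishes, so
$$g(j_1)\le\sum_{i=1}^{\kappa}\binom{\kappa}{i}g(j_1-is)\le C\,g(j_1)\big((1+\rho^{-s})^{\kappa}-1\big).$$
Both $s$ and $\kappa$ have order $\sqrt n$. The last factor therefore tends to zero, a contradiction. ∎

### (b) implies (c)

We work along values of $k$ for which $d=d(V_k)=o(\sqrt k)$, with an I-map of in-degree $d$ for each.

**Step 1: There are finitely many blocks.** Fix two populations, possibly equal. There are $O(k^2)$ families, each consisting of a node and its parents, and each family meets at most $d+1$ dyads. The two populations have at least $\binom k2$ dyads. So one of these, $D_{AB}$, meets only $O(d+1)$ families.

Let $S$ consist of $A$, $B$ and the variables of those families. Then $|S|=O((d+1)^2)=o(k)$, so for large $k$ there are unused variables $A',B'$ in $V_k$. All factors of the I-map that involve $D_{AB}$ are functions of $X_S$. Lemma B.1 therefore gives
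$$W(U_A,U_B)=F(Z)\quad\text{almost surely}.\tag{2}$$

Fix a value of $\xi$ outside a null set, so that (2) holds conditionally on it. Let $a(u)$ be the first value, in a fixed order, that the attributes of $A$ and its dyads with $S\setminus\{A,B\}$ take with positive probability given $\xi$ and $U_A=u$. Define $b(v)$ likewise for $B$. The value of $Z$ specified by $\xi,a(u),b(v)$ has positive conditional probability. So, for almost all $(u,v)$, the distribution $W(u,v)$ depends only on $(a(u),b(v))$.

Take the common refinement of these finite partitions over all pairs of populations and the partition by $\varphi$, and discard null classes. Then merge **twins**, meaning blocks $u,u'$ of one population with $\varphi(u)=\varphi(u')$ and $W(u,v)=W(u',v)$ for all $v$. The result is a blockmodel for $p$ that has no distinct twins and still satisfies (2).

**Step 2: Explanations give identical dyad distributions.** We use the following terms.

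- A **match** is a pair $(u,u')$ of blocks from one population with $\varphi(u)=\varphi(u')$.
- Matches $(u,u')$ and $(v,v')$ are **compatible** if the supports of $W(u,v)$ and $W(u',v')$ intersect. They **agree** if $W(u,v)=W(u',v')$.
- A **seed** $O$ has one match per population, each compatible with itself and with the others.
- $K(O)$ is the set of matches compatible with every member of $O$. It contains $O$.

*Any two members of $K(O)$, possibly equal, agree.* To see this, assign them to $A$ and $B$, and assign members of $O$ to the other variables of the set $S$ from Step 1. The left and right coordinates give two block assignments. By compatibility, some value of $Z$ is possible under both, and (2) gives agreement.

*For a diagonal seed $O=\{(o_t,o_t)\}_t$, the relation $K(O)$ is the identity.* Indeed, $K(O)$ contains every $(v,v)$. Any member $(u,u')$ agrees with all of these, so $u$ and $u'$ are twins and hence equal.

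It follows that each population has at most $N$ blocks. Give one variable of $V_2$ the block $u$, and give every other variable the block $o_t$ of its population. Distinct choices of $u$ then explain disjoint nonempty sets of configurations.

Put $m=m_0=N^2+1$, and let $\tau,\tau'$ explain the same configuration on $V\supseteq V_m$. The matches $(\tau_A,\tau'_A)$ at distinct variables are compatible. In each population some match occurs twice. These repeated matches form a seed $O$, and
$$(\tau_A,\tau'_A)\in K(O)\quad\text{for all }A\in V.\tag{3}$$

So $\tau$ and $\tau'$ give the same attributes and the same distribution to every dyad. Write $\tau\sim\tau'$ for this relation. Conversely, assignments related by $\sim$ explain the same configurations. Therefore, whenever $\tau$ explains $x$,
$$p(x)=M(\tau)\prod_{A<B}W(\tau_A,\tau_B)(x_{AB}),\qquad M(\tau)=\sum_{\tau'\sim\tau}\ \prod_A\mu(\tau'_A),\tag{4}$$
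where $<$ is any fixed order of the variables.

**Step 3: $\log M$ has low degree.** Choose a point in the support of each $W(u,v)$. For an assignment $\tau$ on $V_k$, let $x^\tau$ have attributes $\varphi(\tau_A)$ and, for $A<B$, the chosen point of $W(\tau_A,\tau_B)$ as its dyad. Then $p(x^\tau)>0$, and each term of $x^\tau$ depends on at most two coordinates of $\tau$. By the I-map factorization and (4), $\log M(\tau)$ is a sum of functions of at most $2(d+1)$ coordinates each.

Fix a seed $O^*$ with left coordinates $(o_s)_s$, a population $t$, and a block $u$ of $t$. Put $n=k-m$. Consider assignments that give $u$ to $j$ of the $n$ variables of $t$ outside $V_m$, and give every other variable the block $o_s$ of its population. By symmetry, $\log M$ is a function $f(j)$ on these assignments.

As a function of the $n$ indicators of the chosen variables, $\log M$ is a polynomial of degree at most $2(d+1)$. Averaging a product of $i$ distinct indicators over all choices of $j$ variables gives $\binom ji/\binom ni$. So $f$ agrees on $\{0,\dots,n\}$ with a polynomial of degree at most $2(d+1)$, which is at most $\sqrt n$ for large $k$.

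**Step 4: $K(O^*)$ is an automorphism.** All assignments in Step 3 have the same restriction $\tau^\circ$ to $V_m$. For each $\sigma\sim\tau^\circ$, choose a seed $O_\sigma$ of repeated matches of $(\tau^\circ,\sigma)$, as in (3). Put
$$\nu_\sigma(v)=\mu\{v':(v,v')\in K(O_\sigma)\}.$$
Since $O_\sigma\subseteq K(O_\sigma)$, we have $\nu_\sigma(o_s)>0$ for every $s$.

An extension $\tau'$ of $\sigma$ satisfies $\tau'\sim\tau$ exactly when $(\tau_A,\tau'_A)\in K(O_\sigma)$ for all $A\notin V_m$. The condition is necessary because agreement implies compatibility. It is sufficient because $K(O_\sigma)$ also contains the matches on $V_m$, and all its members agree. Hence
$$M(\tau)=\sum_{\sigma\sim\tau^\circ}\ \prod_{A\in V_m}\mu(\sigma_A)\prod_{A\in V_k\setminus V_m}\nu_\sigma(\tau_A)=\sum_\sigma c_\sigma\lambda_\sigma^{\,j},$$
where $c_\sigma>0$, and $\lambda_\sigma=\nu_\sigma(u)/\nu_\sigma(o_t)$ does not depend on $k$. By Lemma B.2, all $\lambda_\sigma$ are equal.

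For $\sigma=\tau^\circ$ the seed is diagonal, so the common value is $\mu(u)/\mu(o_t)$. Now let $\sigma$ assign the right coordinates of $O^*$. The members of $O^*$ agree, so $\sigma\sim\tau^\circ$, and $O_\sigma=O^*$. For every block $u$ of $t$ we obtain
$$\mu\{u':(u,u')\in K(O^*)\}=\rho_t\,\mu(u),\tag{5}$$
where $\rho_t>0$ does not depend on $u$.

Thus every block is a left coordinate in $K(O^*)$. Applying the same argument to the reversed seed shows that every block is a right coordinate.

Suppose $(u,u')$ and $(u,u'')$ both lie in $K(O^*)$. For any $v'$, choose $(v,v')\in K(O^*)$. Then $W(u',v')=W(u,v)=W(u'',v')$, so $u'$ and $u''$ are twins and hence equal. The same holds with left and right exchanged.

So $K(O^*)$ is the graph of a permutation $\gamma$ that preserves $\varphi$ and $W$. Summing (5) over $u$ gives $\rho_t=1$, so $\gamma$ also preserves $\mu$.

**Step 5: Rigidity.** Let $\Gamma$ be the full automorphism group. By (3) and Step 4, any two explanations on $V\supseteq V_m$ differ by an element of $\Gamma$. Suppose $\gamma$ fixes an explanation. Then it fixes a block $o_t$ in each population, so every match $(u,\gamma u)$ is compatible with the diagonal seed on these blocks. By Step 2, $\gamma$ is the identity. This proves uniqueness, and hence (c).

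### (d) implies (a)

Take $V_{m_0}$ as anchors. Each population has four free variables in $V_{m_0+4}$. For free $A,B$, equation (1) and Lemma B.1 show that $W(U_A,U_B)$ is a function of $(Y_\emptyset,Y_{\{A\}},Y_{\{B\}})$.

Let $\theta$ be the distribution of $Y_{\{A\}}$ given the anchors' latent values. For another free $A'$ in the same population, (1) makes $Y_{\{A\}}$ and $Y_{\{A'\}}$ independent given $Y_\emptyset$. So $\mathrm{Var}(\theta(y)\mid Y_\emptyset)=0$ for all $y$, and $\theta$ is a function of $Y_\emptyset$.

By exchangeability, both conclusions hold for all free variables. In any $V\supseteq V_{m_0}$, the $Y_{\{A\}}$ are therefore independent given $Y_\emptyset$. Given all of these, the free dyads are independent, and each has a distribution that depends only on $Y_{<\{A,B\}}$. This is (1), so $p$ saturates. ∎

## C Proof of Theorem 3

In a group model, $\Gamma$ acts by automorphisms through left multiplication. Two explanations of a configuration on $V\supseteq V_1$ have the same classes, and satisfy $g_A^{-1}h_B=g_A'^{-1}h'_B$ for every user $A$ and movie $B$. So all the elements $g'_Ag_A^{-1}$ and $h'_Bh_B^{-1}$ coincide. The model is rigid with $m=1$, and $p$ saturates.

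Conversely, let $p$ saturate. Theorem 2 gives a rigid blockmodel with some group $\Gamma$ and some $m$. We may take $m=1$. Indeed, given two explanations of a configuration on $V\supseteq V_1$, duplicate every variable $m$ times, together with its attributes and dyads. Since there are no self-relationships, the duplicated assignments explain the duplicated configuration. They therefore differ by a unique element of $\Gamma$, and so do the original explanations.

Next, $\Gamma$ acts freely on the user blocks. Suppose $\gamma u=u$. For any movie block $v$, we have $W(u,\gamma v)=W(u,v)$ and $\varphi(\gamma v)=\varphi(v)$. So $(u;v,v)$ and $(u;v,\gamma v)$ explain a common configuration on one user and two movies. One is the image of the other under a permutation of blocks, so $\gamma v=v$. Then $\gamma$ fixes the explanation $(u;v)$ and is the identity. The action on movie blocks is free by symmetry.

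Choose orbit representatives $u_i$ and $v_j$. Every block is uniquely of the form $gu_i$ or $hv_j$. Invariance of $\mu$ makes $g$ and $h$ uniform and independent of the classes. Invariance of $\varphi$ makes attributes depend only on the class, and invariance of $W$ gives
$$W(gu_i,hv_j)=W(u_i,g^{-1}hv_j).$$
Finally, two explanations of a configuration on one user and one movie lie in the same $\Gamma$-orbit. They therefore have the same triple $(i,j,g^{-1}h)$, so the blockmodel is a group model. ∎
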